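# Anchored Projection Methods for Nonsmooth Mixed Complementarity Problems with Uniform P and P₀ Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Li and Fukushima showed that the median residual of a mixed complementarity problem satisfies a two-sided Lipschitz estimate when the problem involves a Lipschitz continuous uniform P function. Their algorithms, however, need differentiability. We ask whether the hypotheses of the estimate alone bound the number of function evaluations needed to solve the problem, and show that they do. For every uniform P function with modulus $\mu$ and Lipschitz constant $L$, differentiable or not, a projection method with several anchor points divides a residual by four in every $2^{\lceil 10\sqrt{L/\mu}\,\rceil}$ exact evaluations, in any dimension. A regularized variant, which needs no problem constants, converges to the solution set for every locally Lipschitz $P_0$ function whose solution set is nonempty and bounded. The evaluation bound also holds for equations posed on a subspace that the function maps into itself. On that class, with the maximum norm, no deterministic method can improve the order $\sqrt{L/\mu}$ of the exponent.

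**Key words:** Mixed complementarity problem, uniform P function, $P_0$ function, projection method, evaluation complexity

## 1. Introduction

Consider a box $X=\prod_{i=1}^n[l_i,u_i]\subseteq R^n$, with $-\infty\le l_i<u_i\le\infty$, and a mapping $F:X\to R^n$. The mixed complementarity problem MCP(F) asks for a point $x\in X$ with

$$F(x)^T(y-x)\ge 0,\qquad \forall y\in X. \tag{1.1}$$

Its solutions are the zeros of

$$\Phi(x)=2\,\mathrm{mid}\{x-l,F(x),x-u\}=2\big(x-\Pi_X(x-F(x))\big), \tag{1.2}$$

where $\Pi_X$ is the projection onto $X$. For a Lipschitz continuous uniform P function, Li and Fukushima [13, Proposition 2.4] obtained constants $c,M>0$ such that

$$c\|\Phi(x)-\Phi(y)\|\le\|x-y\|\le M\|\Phi(x)-\Phi(y)\|. \tag{1.3}$$

No derivative enters this estimate. In contrast, their smoothing Newton method evaluates $\nabla F$, and the analysis of their Broyden-like method assumes that $\nabla F$ is Lipschitz continuous. Both methods smooth the median and leave $F$ untouched. This suggests a question. *Do the hypotheses behind (1.3), with no smoothness at all, bound the number of evaluations of $F$ independently of the dimension?*

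The estimate (1.3) for a single box does not give such a bound. If $X=R^n$ and $F(x)=Qx-b$ with $Q$ orthogonal, then (1.3) holds in the Euclidean norm with $c=M$. Yet Dereziński, Epperly and Meyer [5, Theorem 1.2] show that, for large $n$, even a randomized method needs $n/2$ products with $Q$ in the worst case to halve the residual with probability $2/3$. For general Lipschitz mappings, deterministic fixed point computation needs a number of evaluations exponential in $n$ [11].

Methods that use only values of $F$ and projections are classically analyzed under monotonicity or contraction conditions [9]. More recent work assumes the Minty condition or a weak form of it [2, 6, 12]. A uniform P function need not satisfy these conditions, since a P matrix may have eigenvalues with negative real part. The uniform P property is used in [3] to obtain existence of solutions. The gap function approach of [18] avoids the Minty condition but requires a smooth mapping. For $P_0$ functions, the regularization theory of [8, 17] assumes that a solver for the nonmonotone subproblems is available. We know of no earlier projection method that converges for all Lipschitz continuous uniform P functions.

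In this paper, we answer the question affirmatively with the iteration

$$x^{k+1}=\Pi_X\Big(\sum_{j=1}^m\frac{2j-1}{m^2}\,x^{[k]_j}-\alpha F(x^k)\Big),\qquad [k]_j=2^{m-j}\Big\lfloor\frac{k}{2^{m-j}}\Big\rfloor. \tag{1.4}$$

For $m=1$ it is the basic projection method. Suppose $F$ is a uniform P function with modulus $\mu$ and Lipschitz constant $L$, and take $\alpha=1/(4L)$ and $m=\lceil10\sqrt{L/\mu}\,\rceil$. Then every $2^m$ steps divide a residual by four. We also give a version that needs neither constant, and use it to solve locally Lipschitz $P_0$ problems with a nonempty bounded solution set. Finally, we show that the exponent has the best possible order for deterministic methods on equations posed on subspaces, in the maximum norm. We do not prove a matching lower bound for boxes.

Several ingredients have earlier sources. Nested contraction iterations along a homotopy were used by Gaponenko [10] for monotone operators. Recursive anchoring appears in [1, 4] for convex and convex-concave problems. What we add is a componentwise inequality, Lemma 2.1 (ii), under which two inner passes per level suffice without monotonicity. The limit argument for $P_0$ functions follows the ideas of [8, 17]. The lower bound combines potential theory, as used for Krylov methods in [7], with the rotation argument of Nemirovsky [15].

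Section 2 collects properties of uniform P functions. Section 3 analyzes (1.4). Section 4 treats unknown constants and $P_0$ functions, and Section 5 proves the lower bound.

Unless stated otherwise, $\|\cdot\|$ is any fixed $\ell_p$ norm, $1\le p\le\infty$. The projection onto a box is nonexpansive in each of these norms. Subscripts on vectors denote components, and superscripts denote iterates. Evaluations and arithmetic are exact.

## 2. Uniform P Functions and Their Properties

For $a,b\in R^n$, let $\pi(a,b)$ be the vector with components $\sqrt{\max\{a_ib_i,0\}}$.

**Definition 1** *The mapping $F$ is a uniform P function on $X$ with modulus $\mu>0$ if, for all $x,y\in X$,*

$$\|\pi(x-y,F(x)-F(y))\|^2\ge\mu\|x-y\|^2. \tag{2.1}$$

*It is a $P_0$ function on $X$ if, for any distinct $x,y\in X$, some index $i$ satisfies $x_i\ne y_i$ and $(x_i-y_i)(F_i(x)-F_i(y))\ge0$.*

In the maximum norm, (2.1) is the usual inequality

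$$\max_i\,(x_i-y_i)(F_i(x)-F_i(y))\ge\mu\|x-y\|^2 .$$

In any other $\ell_p$ norm, the usual inequality implies (2.1) with the same $\mu$. Since all norms on $R^n$ are equivalent, Definition 1 describes the usual class of functions.

**Assumption A** There are constants $L,\mu>0$ such that all $x,y\in X$ satisfy (2.1) and

$$\|F(x)-F(y)\|\le L\|x-y\|. \tag{2.2}$$

We first show that, for a Lipschitz mapping, (2.1) amounts to the right-hand inequality of (1.3) for all boxes at once. The constants do not involve $n$. For a box $Y$, let $\Phi_Y$ denote (1.2) with $\Pi_Y$ in place of $\Pi_X$.

**Proposition 2.1** *Consider the estimate*

$$\|x-y\|\le M\|\Phi_Y(x)-\Phi_Y(y)\|\quad\text{for all }x,y\in X\text{ and all boxes }Y. \tag{2.3}$$

*(i) Assumption A implies (2.3) with $M=(1+L)/(2\mu)$.*

*(ii) The estimate (2.3) implies (2.1) with $\mu=1/(4M^2)$.*

**Proof** Fix $x,y$, and put $a=x-y$, $b=F(x)-F(y)$ and $d=\frac12(\Phi_Y(x)-\Phi_Y(y))$. A scalar projection is nondecreasing and nonexpansive, so

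$$d_i=(1-\lambda_i)a_i+\lambda_ib_i\quad\text{for some }\lambda_i\in[0,1].$$

If $a_ib_i>0$, then $|d_i|\ge\min\{|a_i|,|b_i|\}$. Hence $\pi_i(a,b)^2\le|d_i|(|a_i|+|b_i|)$ for every $i$. By the Cauchy–Schwarz inequality,

$$\mu\|a\|^2\le\|\pi(a,b)\|^2\le(1+L)\|d\|\,\|a\|,$$

which proves (i).

Every $\lambda\in[0,1]^n$ arises from some $Y$. Indeed, take the $i$th factor of $Y$ to be a half-line whose endpoint is suitably placed between $x_i-F_i(x)$ and $y_i-F_i(y)$. Choose each $\lambda_i$ to minimize $|d_i|$. Then $|d_i|\le\pi_i(a,b)$, and (2.3) gives $\|a\|\le2M\|\pi(a,b)\|$. This proves (ii). □

Let $N_X(x)$ be the normal cone of $X$ at $x$. We call $(x,g)$ a *residual pair* if $x\in X$ and $g\in F(x)+N_X(x)$. Thus $(x,F(x))$ is a residual pair for every $x\in X$, and $x$ solves MCP(F) exactly when $(x,0)$ is one. Every residual pair satisfies

$$x=\Pi_X\big(x+\alpha(g-F(x))\big),\qquad\forall\alpha>0. \tag{2.4}$$

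**Lemma 2.1** *Let $(x,g)$ and $(x',g')$ be residual pairs.*

*(i) We have $\|\Phi(x)\|\le2\|g\|$.*

*(ii) If (2.1) holds for the two points $x,x'$, then*

$$\|g-g'+t(x-x')\|\ge2\sqrt{\mu t}\,\|x-x'\|,\qquad\forall t\ge0, \tag{2.5}$$

*and*

$$\|g-g'\|\ge\mu\|x-x'\|. \tag{2.6}$$

**Proof** Part (i) follows from (1.2), (2.4) with $\alpha=1$, and the nonexpansiveness of $\Pi_X$.

For (ii), put $a=x-x'$ and $b=g-g'$. The normal cone of a box is monotone in each component separately, so $a_ib_i\ge a_i(F_i(x)-F_i(x'))$. Also $(b_i+ta_i)^2\ge4ta_ib_i$. Therefore

$$|b_i+ta_i|\ge2\sqrt t\;\pi_i\big(a,F(x)-F(x')\big),\qquad i=1,\dots,n.$$

Taking norms and using (2.1) gives (2.5). Setting $t=\mu$ and using the triangle inequality gives (2.6). □

One might hope to reduce the nonsmooth case to the smooth one by averaging $F$. The next example shows that averaging can destroy even the $P_0$ property, at every radius.

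**Example 2.1** Let $x_3^\pm=\max\{\pm x_3,0\}$, and define $F$ on $R^3$ by

$$F_1(x)=x_1-5\,\mathrm{mid}\{-x_3^+,x_2,x_3^+\},\quad F_2(x)=x_2-5\,\mathrm{mid}\{-x_3^-,x_1,x_3^-\},\quad F_3(x)=x_3 .$$

In the maximum norm, (2.2) holds with $L=6$. We check (2.1) with $\mu=10^{-4}$. By homogeneity and the symmetry $(x_1,x_2,x_3)\mapsto(x_2,x_1,-x_3)$, we may assume that $\|x-y\|=1$ and $x_3\le0$.

If $|x_3-y_3|\ge0.01$, the index $3$ gives a product of at least $10^{-4}$. Otherwise the second term of $F_1$ changes by at most $0.05$ between $x$ and $y$. If now $|x_1-y_1|\ge0.1$, the index $1$ gives a product of at least $0.005$. In the remaining case, $|x_2-y_2|=1$ and the second term of $F_2$ changes by at most $0.5$, so the index $2$ gives a product of at least $0.5$.

Now average $F$ over the cube $x+[-\epsilon,\epsilon]^3$. The result is continuously differentiable. The sets $\{|x_2|<x_3\}$ and $\{|x_1|<-x_3\}$ each fill a quarter of the cube centered at $0$. Hence the Jacobian of the average at $0$ has the principal minor $1-(5/4)^2<0$. A differentiable $P_0$ function has Jacobians with nonnegative principal minors [14]. So the average is not a $P_0$ function for any $\epsilon>0$.

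## 3. An Anchored Projection Method and Its Convergence

The following algorithm performs $2^m$ steps of (1.4) and keeps track of a residual. We call one run of it a *cycle*.

**Algorithm 1 (Anchored Projection Cycle)**

**Step 0.** Take $\alpha>0$, an integer $m\ge1$ and a residual pair $(x^0,g^0)$. Let $k:=0$.

**Step 1.** With $[k]_j$ as in (1.4), compute

$$z^k:=\sum_{j=1}^m\frac{2j-1}{m^2}\,x^{[k]_j}-\alpha F(x^k).$$

**Step 2.** Let $x^{k+1}:=\Pi_X(z^k)$ and $g^{k+1}:=F(x^{k+1})+(z^k-x^{k+1})/\alpha$.

**Step 3.** Let $k:=k+1$. If $k=2^m$, return $(x^k,g^k)$. Otherwise go to Step 1.

**Remark** (i) Each $(x^k,g^k)$ is a residual pair, and $F$ is evaluated only on $X$.

(ii) Given $F(x^0)$, a cycle uses $2^m$ evaluations. It stores $O(m)$ vectors and solves no linear equation.

(iii) The update of the $i$th component uses only $F_i(x^k)$ and earlier values of that same component.

For $0\le j\le m$, a *block of level $j$* is an integer interval $[a,b]\subseteq[0,2^m]$ in which $a$ is a multiple of $2^{m-j}$ and $b=a+2^{m-j}$. The first $j$ anchors stay fixed during the steps $k=a,\dots,b-1$.

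**Lemma 3.1** *Let $F:X\to R^n$ be any mapping, and let $L,\mu>0$ satisfy*

$$\alpha L\le\tfrac14,\qquad \alpha\mu m^2\ge25. \tag{3.1}$$

*Suppose that (2.2) holds for all consecutive iterates of a cycle, and that (2.1) holds for $x^a,x^b$ whenever $[a,b]$ is a block. Then $\|g^{2^m}\|\le\frac14\|g^0\|$.*

**Proof** Put

$$h_j=\frac{2j-1}{\alpha m^2},\qquad t_j=h_1+\dots+h_j=\frac{j^2}{\alpha m^2}.$$

By (3.1),

$$\frac{h_j}{2\sqrt{\mu t_j}}=\frac{2j-1}{2j}\cdot\frac1{m\sqrt{\alpha\mu}}\le\frac15 . \tag{3.2}$$

For a block $B=[a,b]$ of level $j$, define

$$r_B^k=g^k+\sum_{s=1}^jh_s\big(x^k-x^{[a]_s}\big),\qquad a\le k\le b.$$

We prove by downward induction on $j$ that

$$\|r_B^b\|\le\tfrac14\|r_B^a\|. \tag{3.3}$$

The case $j=0$ is the assertion of the lemma.

Let $j=m$, so that $b=a+1$. Since $t_m=1/\alpha$, Step 1 gives

$$r_B^k=g^k-F(x^a)+(x^k-z^a)/\alpha,\qquad k=a,b.$$

For $k=a$, this and (2.4) show that $x^a=\Pi_X(z^a+\alpha r_B^a)$. As $x^b=\Pi_X(z^a)$, we obtain $\|x^b-x^a\|\le\alpha\|r_B^a\|$. For $k=b$, Step 2 shows that $r_B^b=F(x^b)-F(x^a)$. Hence $\|r_B^b\|\le\alpha L\|r_B^a\|$, and (3.3) holds.

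Suppose now that (3.3) holds at level $j\ge1$. Let $B$ be a block of level $j-1$, and let $C=[c,d]$ be either of its two halves. Then $C$ has level $j$, its first $j-1$ anchors are those of $B$, and $[c]_j=c$. Thus

$$r_C^k=r_B^k+h_j(x^k-x^c),\qquad c\le k\le d. \tag{3.4}$$

In particular $r_C^c=r_B^c$, and the induction hypothesis gives $\|r_C^d\|\le\frac14\|r_B^c\|$. Moreover,

$$r_C^d-r_C^c=g^d-g^c+t_j(x^d-x^c).$$

Applying (2.5), we get

$$2\sqrt{\mu t_j}\,\|x^d-x^c\|\le\|r_C^d\|+\|r_C^c\|\le\tfrac54\|r_B^c\|.$$

By (3.2), $h_j\|x^d-x^c\|\le\frac14\|r_B^c\|$. It follows from (3.4) that

$$\|r_B^d\|\le\|r_C^d\|+h_j\|x^d-x^c\|\le\tfrac12\|r_B^c\|.$$

So each half of $B$ reduces $\|r_B\|$ by a factor of at least two. This proves (3.3) at level $j-1$. □

We can now state the main result.

**Theorem 3.1** *Let Assumption A hold, and let $\alpha=1/(4L)$ and $m=\lceil10\sqrt{L/\mu}\,\rceil$. Start from $(y^0,v^0)=(y^0,F(y^0))$ with any $y^0\in X$, and let $(y^{\nu+1},v^{\nu+1})$ be the output of a cycle started at $(y^\nu,v^\nu)$. Then MCP(F) has a unique solution $x^*$, and*

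$$\max\Big\{\tfrac12\|\Phi(y^\nu)\|,\ \mu\|y^\nu-x^*\|\Big\}\le\|v^\nu\|\le4^{-\nu}\|F(y^0)\|,\qquad\forall\nu\ge0. \tag{3.5}$$

*The pair $(y^\nu,v^\nu)$ is obtained with $1+\nu\,2^{\lceil10\sqrt{L/\mu}\,\rceil}$ evaluations of $F$.*

**Proof** The parameters satisfy (3.1), so Lemma 3.1 gives the last inequality in (3.5). By (2.6), $\{y^\nu\}$ is a Cauchy sequence. Its limit $x^*\in X$ satisfies $\Phi(x^*)=0$, by Lemma 2.1 (i) and the continuity of $\Phi$. Applying (2.6) with the pair $(x^*,0)$ gives uniqueness and the bound on $\|y^\nu-x^*\|$. The bound on $\|\Phi(y^\nu)\|$ is Lemma 2.1 (i). □

By Proposition 2.1 (ii), if $F$ satisfies (2.2) and (2.3), then cycles of length $2^{\lceil20M\sqrt L\,\rceil}$ suffice. So the estimate (1.3) for all boxes yields a bound independent of $n$, whereas the estimate for one box does not.

Lemma 3.1 refers only to points that the algorithm visits. This has two consequences.

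**Corollary 3.1** *Let $F:X\to R^n$ and $L,\mu>0$ be arbitrary, and choose $\alpha,m$ as in Theorem 3.1. Then either a cycle gives $\|g^{2^m}\|\le\frac14\|g^0\|$, or two of its iterates violate (2.1) or (2.2).*

**Corollary 3.2** *Let $V$ be a subspace of $R^n$, and let $F:V\to V$ satisfy (2.1) and (2.2) on $V$. Run the method of Theorem 3.1 from $y^0\in V$, with the projection omitted. Then all iterates lie in $V$, and $\|F(y^\nu)\|\le4^{-\nu}\|F(y^0)\|$.*

**Proof** Step 1 forms linear combinations of vectors in $V$, and Step 2 gives $g^k=F(x^k)$. Extend $F$ to $R^n$ arbitrarily and apply Lemma 3.1 with $X=R^n$. □

## 4. A Parameter-Free Method and Its Extension to P₀ Functions

The conditions in (3.1) can be reached by trial.

**Algorithm 2 (Adaptive Anchored Projection Method)**

**Step 0.** Choose $y^0\in X$, $\alpha_0>0$ and a tolerance $\tau>0$. Let $(y,v):=(y^0,F(y^0))$, $\alpha:=\alpha_0$ and $m:=1$.

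**Step 1.** If $\|v\|\le\tau$, return $(y,v)$. Otherwise run a cycle from $(y,v)$.

**Step 2.** If $4\alpha\|F(x^{k+1})-F(x^k)\|>\|x^{k+1}-x^k\|$ at some step of that cycle, let $\alpha:=\alpha/2$ and go to Step 1.

**Step 3.** If $\|g^{2^m}\|\le\frac14\|v\|$, let $(y,v):=(x^{2^m},g^{2^m})$. Otherwise let $m:=m+1$. Go to Step 1.

**Theorem 4.1** *Let Assumption A hold, and put*

$$\underline\alpha=\min\{\alpha_0,1/(8L)\},\qquad\bar m=\big\lceil5/\sqrt{\underline\alpha\mu}\,\big\rceil.$$

*Then Algorithm 2 stops after at most*

$$\bar m+\log_2(\alpha_0/\underline\alpha)+\log_4\max\{1,\|F(y^0)\|/\tau\}$$

*cycles, each of which uses at most $2^{\bar m}$ evaluations. If $\alpha_0\ge1/(8L)$, then $\bar m\le\lceil15\sqrt{L/\mu}\,\rceil$.*

**Proof** Step 2 halves $\alpha$ only when $\alpha>1/(4L)$. Hence $\alpha\ge\underline\alpha$ throughout, and there are at most $\log_2(\alpha_0/\underline\alpha)$ halvings.

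When Step 3 is reached, consecutive iterates satisfy (2.2) with the constant $1/(4\alpha)$. By Lemma 3.1, the test in Step 3 can then fail only if $\alpha\mu m^2<25$, which implies $m<\bar m$. So $m\le\bar m$ throughout, and $m$ is increased at most $\bar m-1$ times.

Every other cycle divides $\|v\|$ by at least four. Adding the three counts gives the result. □

To treat $P_0$ functions, we regularize. In the rest of this section, $\|\cdot\|$ is the maximum norm.

**Lemma 4.1** *Let $F$ be a $P_0$ function on a box $Y$ with Lipschitz constant $L$, and let $0<\delta\le L$. Then $x\mapsto F(x)+\delta x$ is a uniform P function on $Y$ with modulus $\frac\delta2\big(\frac{\delta}{2L}\big)^{2n-2}$.*

**Proof** Let $x\ne y$ be points of $Y$, and put $\beta=\delta/(2L)$. Number the components so that $d_i=|x_i-y_i|$ is nonincreasing, and set $d_{n+1}=0$. Let $r$ be the first index with $d_{r+1}\le\beta d_r$. Then $d_r\ge\beta^{n-1}\|x-y\|>0$.

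Let $y'$ agree with $y$ in the first $r$ components and with $x$ in the others. Then $y'\in Y$, $y'\neq x$ and $\|y-y'\|\le\beta d_r$. The $P_0$ property, applied to $x$ and $y'$, gives an index $i\le r$ with $(x_i-y_i)(F_i(x)-F_i(y'))\ge0$. Hence

$$(x_i-y_i)\big(F_i(x)-F_i(y)+\delta(x_i-y_i)\big)\ge\delta d_i^2-L\beta d_id_r\ge\frac\delta2d_i^2\ge\frac\delta2\beta^{2n-2}\|x-y\|^2 .$$

This is the required inequality. □

**Algorithm 3 (Regularized Anchored Projection Method)**

**Step 0.** Choose $w^0\in X$. Let $\nu:=1$.

**Step 1.** Let $X_\nu:=\{x\in X\mid\|x-w^0\|\le\nu\}$ and $F^\nu(x):=F(x)+(x-w^0)/\nu$.

**Step 2.** Apply Algorithm 2 to $F^\nu$ on $X_\nu$, starting at $w^{\nu-1}$ with tolerance $1/\nu$. Call its output $(w^\nu,e^\nu)$.

**Step 3.** Let $\nu:=\nu+1$ and go to Step 1.

**Theorem 4.2** *Let $F$ be a locally Lipschitz $P_0$ function on $X$. Then every execution of Step 2 of Algorithm 3 is finite. If the solution set $S$ of MCP(F) is nonempty and bounded, then $\mathrm{dist}(w^\nu,S)\to0$.*

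**Proof** The mapping $F$ is Lipschitz continuous on the compact box $X_\nu$, and we may take its constant to be at least $1$. By Lemma 4.1, $F^\nu$ satisfies Assumption A on $X_\nu$. So Step 2 is finite by Theorem 4.1.

Fix $x^*\in S$ and $\epsilon>0$. The set $D=\{x\in X\mid\mathrm{dist}(x,S)=\epsilon\}$ is compact and contains no solution. Hence $\|\Phi\|\ge\gamma$ on $D$ for some $\gamma>0$. Choose $\rho\ge1$ such that $\|x-w^0\|\le\rho$ whenever $\mathrm{dist}(x,S)\le\epsilon$. Let $\nu>\max\{\rho,4\rho/\gamma\}$. We show that $\mathrm{dist}(w^\nu,S)<\epsilon$.

Both $(x^*,(x^*-w^0)/\nu)$ and $(w^\nu,e^\nu)$ are residual pairs for $F^\nu$ on $X_\nu$. For $s\in[0,1]$, put

$$e(s)=(1-s)(x^*-w^0)/\nu+se^\nu,$$

so that $\|e(s)\|\le\rho/\nu$. Theorem 3.1, applied to $F^\nu-e(s)$, gives a unique $x(s)\in X_\nu$ for which $(x(s),e(s))$ is such a pair. By (2.6), $x(s)$ is continuous in $s$. By uniqueness, $x(0)=x^*$ and $x(1)=w^\nu$.

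Suppose that $\mathrm{dist}(w^\nu,S)\ge\epsilon$. Then $x(s)\in D$ for some $s$. Since $\|x(s)-w^0\|\le\rho<\nu$, the boxes $X_\nu$ and $X$ have the same normal cone at $x(s)$. Therefore

$$e(s)-(x(s)-w^0)/\nu\in F(x(s))+N_X(x(s)).$$

Lemma 2.1 (i) now gives $\|\Phi(x(s))\|\le4\rho/\nu<\gamma$, a contradiction. □

The global convergence theorem for the derivative-free method in [13, Theorem 5.1] assumes a Lipschitz continuous Jacobian, nonsingular smoothed Jacobians and a bounded level set of $\|\Phi\|$. Those hypotheses force the solution set to be nonempty and bounded. For locally Lipschitz $P_0$ functions, Theorem 4.2 needs only this last property. Its cost is not claimed to be independent of $n$, since the modulus in Lemma 4.1 depends on $n$.

## 5. Sharpness of the Evaluation Bound

We now show that the exponent in Corollary 3.2 has the right order. In this section $\|\cdot\|$ is the maximum norm and $|\cdot|$ is the Euclidean norm. The first lemma concerns polynomials on an arc of a parabola.

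**Lemma 5.1** *Let $T\ge2$ and $\Gamma=\{(1+\mathrm iv)^2\mid -T\le v\le T\}$. Every polynomial $f$ of degree at most $d$ with $f(0)=1$ satisfies*

$$\max_\Gamma|f|\ge\exp(-12de^{-T}).$$

**Proof** Let $\eta=\max_\Gamma|f|$ and $q(s)=f(s^2)$. Consider the rectangle $|\mathrm{Re}\,s|\le1$, $|\mathrm{Im}\,s|\le T$. On its two vertical sides, $|q|\le\eta$.

By Bernstein's lemma [16, Theorem 5.5.7], a polynomial of degree at most $2d$ that is bounded by $\eta$ on $[-1,1]$ is bounded by $\eta(|u|+\sqrt{|u|^2+1})^{2d}$ at any complex $u$. Apply this to $u\mapsto q(1+\mathrm iTu)$. Points of the rectangle have $|u|\le\sqrt2$, so on the whole rectangle

$$|q|\le\eta(\sqrt2+\sqrt3)^{2d}\le\eta e^{3d}.$$

The harmonic function

$$H(s)=\frac{\cos(\mathrm{Re}\,s)\cosh(\mathrm{Im}\,s)}{\cos1\,\cosh T}$$

is nonnegative on the rectangle and at least $1$ on its horizontal sides. Hence $\log|q|\le\log\eta+3dH$ on the boundary. Since $\log|q|$ is subharmonic, the same inequality holds at $s=0$. There $q(0)=1$ and $H(0)\le4e^{-T}$, which gives the assertion. □

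By a *deterministic method on $V$* we mean any rule that chooses points $x^1,x^2,\ldots\in V$, each depending on the values of $F$ at the earlier points. The rule may know $V$, $L$, $\mu$ and $F(0)$. Its final answer counts as one of the points.

**Theorem 5.1** *Let $\kappa\ge16$ and $k\ge1$, and put $\mu=0.9$ and $L=0.9\kappa$. There is a subspace $V$ of some $R^n$ with the following property. For every deterministic method on $V$, there is an affine mapping $F:V\to V$ that satisfies (2.1) and (2.2) on $V$ in the maximum norm, and for which*

$$\|F(x^k)\|\ge\tfrac45\exp\big(-24k\,e^{-\sqrt\kappa/2}\big)\,\|F(0)\|>0. \tag{5.1}$$

**Proof** Put $T=\sqrt\kappa/2$ and $\eta=0.9\exp(-24ke^{-T})$.

We begin with a linear operator. Let $\mathcal P$ be the set of real polynomials of degree at most $2k$ with value $1$ at $0$. By finite dimensionality, there is a finite set $Z\subset\Gamma$ such that $\max_Z|f|\ge0.9\max_\Gamma|f|$ for all polynomials of degree at most $2k$. By Lemma 5.1, $\max_Z|f|\ge\eta$ for all $f\in\mathcal P$.

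The expression $\sum_{z\in Z}\sigma_z|f(z)|^2$ is convex in $f$ and linear in the probability vector $\sigma$. The minimax theorem therefore gives a $\sigma$ for which it is at least $\eta^2$ on all of $\mathcal P$. Regard $E=\mathbb C^Z$ as a real Euclidean space, and define $(Aw)_z=zw_z$ and $b_z=\sqrt{\sigma_z}$. Then $|b|=1$ and

$$|f(A)b|\ge\eta,\qquad\forall f\in\mathcal P. \tag{5.2}$$

On $\Gamma$ we have $1\le|z|\le1+T^2$ and $|z|+\mathrm{Re}\,z=2$. By the Cauchy–Schwarz inequality, $|w||Aw|\ge\sum_z|z||w_z|^2$. Hence

$$|Aw|\le(1+T^2)|w|,\qquad|w||Aw|+\langle w,Aw\rangle\ge2|w|^2. \tag{5.3}$$

The same inequalities hold for $A_U=UAU^T$, for every orthogonal $U$.

Next we construct $V$. Let $\epsilon=1/(20(1+T^2))$. Choose unit vectors $a^1,\dots,a^n\in E$ such that every unit vector is within $\epsilon$ of one of them. Define $Jw=(\langle a^i,w\rangle)_{i=1}^n$ and $V=JE$. Then

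$$0.9|w|\le\|Jw\|\le|w|. \tag{5.4}$$

For orthogonal $U$ with $Ub=b$, define $F_U(Jw)=J(A_Uw+b)$. By (5.3) and (5.4), $F_U$ has Lipschitz constant at most $(1+T^2)/0.9\le L$.

For $w\ne0$, let $a$ be the unit vector bisecting the angle between $w$ and $A_Uw$. It exists by (5.3), and

$$\langle a,w\rangle\langle a,A_Uw\rangle=\tfrac12\big(|w||A_Uw|+\langle w,A_Uw\rangle\big)\ge|w|^2 .$$

Replacing $a$ by the nearest $a^i$ changes the product by at most $2\epsilon(1+T^2)|w|^2=0.1|w|^2$. Thus $F_U$ satisfies (2.1) on $V$ with $\mu=0.9$.

It remains to choose $U$. Let $K_j=\mathrm{span}\{b,Ab,\dots,A^{j-1}b\}$. We have $\dim K_j=j$ for $j\le2k+1$. Otherwise a nonzero polynomial of degree at most $2k$ would annihilate $b$. As $A$ is invertible, we could take that polynomial in $\mathcal P$, contrary to (5.2).

We claim that for $j=0,\dots,k$ there is an orthogonal $U_j$ fixing $b$ such that the first $j$ points of the method, run on $F_{U_j}$, lie in $JU_jK_{2j}$. Take $U_0=I$. Given $U_j$ with $j<k$, let $Jw$ be the next point of that run. There is an orthogonal $W$ that fixes $U_jK_{2j+1}$ pointwise and satisfies $w\in WU_jK_{2j+2}$. It is obtained by turning the one additional direction of $U_jK_{2j+2}$ onto the component of $w$ orthogonal to $U_jK_{2j+1}$, or by taking $W=I$ if that component is zero.

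Put $U_{j+1}=WU_j$. The operator $A_{U_j}$ maps $U_jK_{2j}$ into $U_jK_{2j+1}$, so $A_{U_{j+1}}=WA_{U_j}W^T$ agrees with $A_{U_j}$ on $U_jK_{2j}$. The first $j$ function values are therefore unchanged, and so are the first $j+1$ points. This proves the claim.

Let $U=U_k$ and $F=F_U$. Since $x^k\in JUK_{2k}$, we have $F(x^k)=JUf(A)b$ for some $f\in\mathcal P$. By (5.2) and (5.4), $\|F(x^k)\|\ge0.9\eta$, while $0<\|F(0)\|\le1$. This gives (5.1). □

**Corollary 5.1** *Let $\kappa\ge16$ and $0<\tau\le\frac12$. Consider the problems of Corollary 3.2 in the maximum norm, over all dimensions and subspaces, with known constants satisfying $L/\mu\le\kappa$. Let $N(\kappa,\tau)$ be the least number of evaluations, besides $F(0)$, with which a deterministic method can guarantee $\|F(x)\|\le\tau\|F(0)\|$ at its last point. Then*

$$\frac1{24}\,e^{\sqrt\kappa/2}\log\frac4{5\tau}\ \le\ N(\kappa,\tau)\ \le\ 2^{\lceil10\sqrt\kappa\,\rceil}\Big\lceil\log_4\frac1\tau\Big\rceil .$$

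**Proof** Combine Theorem 5.1 with Corollary 3.2 for $y^0=0$. □

**Remark** We do not assert that the mappings in Theorem 5.1 extend to uniform P functions on $R^n$ with comparable constants. The theorem is therefore not a lower bound under Assumption A on a box.

It does limit improvements of Corollary 3.1. Extend $F$ to $X=R^n$ arbitrarily, and consider a deterministic method that starts at $0$ and uses only linear combinations of earlier points and function values. Such a method stays in $V$, where no two points violate (2.1) or (2.2). So in the worst case it needs $\exp(\Omega(\sqrt{L/\mu}))$ evaluations either to divide the residual by four or to exhibit a violating pair.

## 6. Conclusion

The hypotheses that give the two-sided estimate (1.3) are enough to solve MCP(F) at a linear rate that does not depend on the dimension. The method needs only values of $F$ on the box, projections and $O(\sqrt{L/\mu})$ stored vectors. With regularization, it solves every locally Lipschitz $P_0$ problem whose solution set is nonempty and bounded.

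The guaranteed cycle length is exponential in $\sqrt{L/\mu}$, so the bound is mainly of theoretical interest. For equations on subspaces in the maximum norm, this dependence is unavoidable for deterministic methods. On a box, a method may also change components individually. Whether that freedom permits a bound polynomial in $L/\mu$ for nonsmooth $F$ is not settled here.
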